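# A Two-Thirds Law for Sparse Kernel Learning with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel learning draws $D$ random features, fits them with a 1-norm penalty of weight $\lambda$, and discards those with zero coefficient. The cost of prediction is the number of surviving features. In this paper, we determine its worst-case order for random Fourier features. For the standard smooth losses, convex or not, and for every dataset and shift-invariant kernel, we prove that with high probability *all* stationary points keep $O((D/\lambda)^{2/3})$ features. The bound holds under every pruning schedule and does not involve the sample size $l$ or the input dimension. For the square loss, we prove that the worst-case size is of order exactly $\min\{D,l,(D/\lambda)^{2/3}\}$, with no logarithmic gap. The exponent $2/3$ is also tight for the logistic, smooth hinge, correntropy induced and sigmoid losses. For the hinge loss the tight exponent is $4/5$. The sparsity comes from the random phases: if the same kernel is implemented by sine–cosine pairs, a third of all features can survive.

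## Introduction

Kernel machines are expensive at the predicting step, because on noisy data the number of support vectors grows linearly with the sample size $l$ (Steinwart 2003). Random features (Rahimi and Recht 2007) replace the support vectors by $D$ sampled basis functions, but $D$ may also be large. Yen et al. (2014) therefore proposed to sample features in rounds, solve a 1-norm regularized problem, and prune the zero coefficients. Gu et al. (2018) extended this framework to non-convex losses and gave an asynchronous solver, AsyDSSKL. Their theorems concern training, while their evidence for fast prediction is experimental.

This leaves a basic question: *how many random features survive?* The usual Lasso theory does not answer it. Random features can be strongly correlated, and the target need not be a sparse combination of them. In the setting of Gu et al. (2018) there are further obstacles. The working set depends on earlier solutions. Moreover, with a non-convex loss, the solver only approaches some stationary point, and which one can depend on the timing of the threads.

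We answer the question by bounding all stationary points of all working sets at once. The answer has three properties. **1) Generality:** the upper bounds assume nothing about the inputs or the frequencies. **2) Robustness:** they cover inexact solutions, however these were computed. **3) Tightness:** they are matched by lower bounds.

The exponent has a simple informal explanation. A surviving feature has correlation exactly $\pm\lambda$ with the residual. In a model with $s$ features and bounded 1-norm, the other features determine this correlation up to about $1/s$. A cosine with a random phase falls in a window of that width with probability $O(s^{-1/2})$. This suggests $s\lesssim Ds^{-1/2}$, that is, $s\lesssim D^{2/3}$.

**Novelties.** Our contributions are the following.

1. We prove an inequality between the support size, the 1-norm and the stationarity error that holds for all coefficient vectors simultaneously (Theorem 2). To our knowledge, it gives the first bound for this estimator that is sublinear in $D$ uniformly over datasets, even for the square loss. For convex losses we also obtain a small constant (Theorem 1).
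2. We prove a matching lower bound jointly in $D$, $l$ and $\lambda$ for the square loss and any number of rounds (Theorem 3). We prove matching exponents for the other losses (Theorem 4), and show that the law fails without random phases (Theorem 5).

**Notations.**

1. $\|w\|$ and $\|w\|_1$ are the Euclidean norm and the 1-norm, $\|w\|_0$ is the size of the support, and $e_j$ is the $j$-th coordinate vector.
2. A function is identified with its values on the training inputs. We write $\langle u,v\rangle_l=\frac1l\sum_i u_iv_i$ and $\|u\|_l^2=\langle u,u\rangle_l$.
3. Angles are reduced modulo $2\pi$ to $(-\pi,\pi]$.

## Related Works

We discuss earlier work on model size, and then the sources of our techniques.

**Sparse random features.** Yen et al. (2014) bound the objective value in terms of the number of features drawn. Hashemi et al. (2021) and Chen and Schaeffer (2021) prove risk bounds for sparse random feature regression, using coherence or restricted isometry estimates for random inputs. Xie et al. (2021) and Omidi, Seyfe, and Valaee (2026) reduce the model by explicit pruning rules. Bosch et al. (2022) compute asymptotic learning curves under a 1-norm penalty for Gaussian inputs, when all dimensions grow proportionally. In contrast, we bound the support that the penalty itself produces, on arbitrary data.

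**Support size of the Lasso.** Some minimizer always has at most $l$ nonzero coefficients (see Tibshirani 2013). Better bounds use the largest eigenvalue of the Gram matrix (Bickel, Ritov, and Tsybakov 2009), restricted isometry (Foucart, Tadmor, and Zhong 2023), or a non-degenerate sparse solution of a limiting continuous problem (Duval and Peyré 2017). For random features the largest eigenvalue grows linearly in $D$, and the other conditions can fail. Sampling and greedy methods construct sparse *approximate* minimizers (Shalev-Shwartz, Srebro, and Zhang 2010), but they do not bound the support of a given stationary point.

**Techniques.** The leave-one-out count in Theorem 1 follows an idea of Efron (1965) for random convex hulls. Theorem 2 combines Maurey's sampling argument (Pisier 1981), covering by perceptron updates (Zhang 2002), and a sample compression union bound (Littlestone and Warmuth 1986). We compose the first two through the derivative of the loss, and then reveal the phases scale by scale, which avoids logarithmic factors. The lower bounds use the recursion of Frank and Wolfe (1956) and the matrix deviation inequality of Liaw et al. (2017).

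## Sparse Kernel Learning with Random Fourier Features

This section fixes the features, the objective and the learning framework.

### Random Features

Let $\{(X_i,y_i)\}_{i=1}^l$ be a training set with $X_i\in\mathbb R^n$. The labels satisfy $y_i\in\{\pm1\}$ for classification and $|y_i|\le1$ for regression. A continuous real shift-invariant kernel with $K(0)=1$ can be written as $K(x-x')=\mathbb E\,e^{\mathrm i\omega^T(x-x')}$ for a symmetric random vector $\omega$. Its random Fourier features are

$$\phi_h(x)=\cos(\omega_h^Tx+b_h),\qquad h=1,\dots,D,$$

where the $\omega_h$ are independent copies of $\omega$ and the $b_h$ are independent uniform phases. Note that $\|\phi_h\|_l\le1$. A common normalizing factor would only rescale $\lambda$ below.

### Objective and Learning Framework

With $\Phi w=\sum_hw_h\phi_h$, the objective is

$$P(w)=F(w)+\lambda\|w\|_1,\qquad F(w)=\frac1l\sum_{i=1}^lL\big((\Phi w)_i,y_i\big).\tag{1}$$

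Table 1 lists the five smooth losses considered by Gu et al. (2018), with the sigmoid loss written as a decreasing function of the margin. It also includes the hinge loss.

Table 1: Losses and valid constants for Assumptions 2 and 3.

| Type | Loss | $L(z,y)$ | $\beta$ | $G$ | $\alpha$ |
|---|---|---|---|---|---|
| Convex | Square | $(z-y)^2$ | $2$ | $0$ | $1/2$ |
| Convex | Logistic | $\log(1+e^{-yz})$ | $1/4$ | $0$ | $1/e$ |
| Convex | Smooth hinge | $\frac12(1-yz)_+^2-\frac12(-yz)_+^2$ | $1$ | $0$ | $1/4$ |
| Non-convex | Correntropy induced | $\frac{\sigma^2}2(1-e^{-(z-y)^2/\sigma^2})$ | $1$ | $0$ | $1/4$ |
| Non-convex | Sigmoid | $1/(1+e^{yz})$ | $1/10$ | $0$ | $1/e$ |
| Non-smooth | Hinge | $(1-yz)_+$ | $0$ | $1$ | $1$ |

**Algorithm 1** Sample, solve and prune (Yen et al. 2014; Gu et al. 2018)

Start from $w^0=0$ and an empty working set. For $t=1,\dots,M$:

1. Add $R$ new random features to the working set.
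2. Solve (1) on the working set to obtain $w^t$.
3. Remove the features whose coefficient is zero.

We put $D=MR$ and regard every $w^t$ as a vector in $\mathbb R^D$. The case $M=1$ is the plain problem (1).

## Model Size Analysis

We first state the assumptions, then the upper bounds, and then the lower bounds. All proofs are in the Appendix.

### Preliminaries

The loss is nonnegative, and either differentiable or convex in $z$. We write $\partial L$ for its derivative or subdifferential.

**Assumption 1** (Random phases). *The phases are independent and uniform, and are independent of the data and the frequencies.*

**Assumption 2** (Smoothness up to a jump). *For all $u\in\partial L(z,y)$ and $u'\in\partial L(z',y)$, we have $|u-u'|\le\beta|z-z'|+G$.*

**Assumption 3** (Bounded outward slope). *For all $u\in\partial L(z,y)$, we have $-zu\le\alpha$.*

**Definition 1** (Stationarity error). *Let*

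$$\epsilon(w)=\min_u\Big(\sum_{h:\,w_h\ne0}\big(\langle u,\phi_h\rangle_l+\lambda\operatorname{sign}w_h\big)^2\Big)^{1/2},\tag{2}$$

*where $u$ ranges over the vectors with $u_i\in\partial L((\Phi w)_i,y_i)$. We call $w$ support-stationary if $\epsilon(w)=0$.*

Every stationary point of (1) on any working set is support-stationary. Multiplying the errors in (2) by $w_h$ and summing shows that, under Assumption 3,

$$(\lambda-\epsilon(w))\,\|w\|_1\le\alpha.\tag{3}$$

### Upper Bounds

**Convex Setting.** We begin with the minimizers of the full problem.

**Theorem 1.** *Let $L$ be convex, and let Assumptions 1–3 hold with $G=0$ and $\beta>0$. Then*

$$\mathbb E\max_{w\in\arg\min P}\|w\|_0\le\Big(\frac{12\alpha\beta}{\pi^2}\Big)^{1/3}\Big(\frac D\lambda\Big)^{2/3}.$$

**Remark 1.** The leading constant is below $1.07$ for the square loss and below $0.49$ for the logistic loss.

**Non-Convex Setting.** The proof of Theorem 1 uses the stability of the solution when one feature is removed. Non-convexity and adaptive pruning can destroy this stability. Our main theorem does not need it.

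**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\lambda>0$ and an integer $s_0\ge1$. With probability at least $1-2^{-s_0}$, every $w\in\mathbb R^D$ with $s=\|w\|_0>s_0$ satisfies*

$$\frac{\beta\|w\|_1}{s}+\frac{G+\epsilon(w)}{\sqrt s}>\frac{\lambda}{60^3}\Big(\frac sD\Big)^2.\tag{4}$$

The five smooth losses have $\alpha\beta\le1$. Solving (4) for $s$ and using (3) gives the following.

**Corollary 1.** *On the event of Theorem 2, every $w$ with $\|w\|_0>s_0$ satisfies*

$$\|w\|_0\le\max\Big\{76\Big(\frac{\beta\|w\|_1D^2}{\lambda}\Big)^{1/3},\ 180\Big(\frac{(G+\epsilon(w))D^2}{\lambda}\Big)^{2/5}\Big\}.\tag{5}$$

*If $w$ is also support-stationary, then $\|w\|_0\le60(D/\lambda)^{2/3}$ for each smooth loss in Table 1, and $\|w\|_0\le137D^{4/5}\lambda^{-2/5}$ for the hinge loss.*

**Remark 2.** The event does not refer to an algorithm. It covers all rounds of Algorithm 1, all initializations, and all delays or inconsistent reads. For the smooth losses, (3) and (5) show that the tolerance $\epsilon(w)\le\min\{\lambda/2,(\lambda^2D)^{-1/3}\}$ already gives size $O((D/\lambda)^{2/3})$.

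**Remark 3.** The error $\epsilon$ is controlled by the usual stopping criterion. Suppose that $\nabla F$ is $(1/\eta)$-Lipschitz, and let $w^+$ result from one full proximal gradient step of length $\eta$ at $w$. On the support of $w^+$,

$$\nabla F(w^+)+\lambda\operatorname{sign}w^+=(w-w^+)/\eta+\nabla F(w^+)-\nabla F(w).$$

Hence $\epsilon(w^+)\le2\|w-w^+\|/\eta$.

### Lower Bounds

For the square loss, the upper bound is tight in all parameters. Put

$$\Gamma=\min\{D,\ l,\ (D/\lambda)^{2/3}\}.$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K(x)\to0$ as $\|x\|\to\infty$, in any dimension $n\ge1$. For all $0<\lambda\le1/10$ and all positive integers $l,M,R$, there is a training set of size $l$ on which Algorithm 1, with the square loss and exact minimization, satisfies*

$$\Pr\big(\|w^M\|_0\ge\lfloor c\Gamma\rfloor\big)\ge0.9.$$

*Ties between minimizers may be broken by any rule that does not use future features.*

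**Remark 4.** If ties are broken in favor of a sparsest minimizer, the size never exceeds $\min\{D,l\}$. Thus the worst-case size is $\Theta(\Gamma)$, and it depends on $M$ and $R$ only through their product. In the regime $D\asymp l$ that motivates Gu et al. (2018), the worst-case prediction cost is $o(l)$ if and only if $\lambda\sqrt l\to\infty$.

The exponents of $D$ are tight for all the losses in Table 1.

**Theorem 4.** *Let $K(x)=e^{-\|x\|^2/2}$, $X_i=e_i\in\mathbb R^l$ and $y_i=1$. Fix a loss in Table 1 and a sufficiently small $\lambda>0$. There is $c=c(L,\lambda)>0$ such that the following holds with probability at least $0.9$, for all large $D$ and all $l\ge l_0(D,L,\lambda)$. Every global minimizer of (1) has at least $cD^{2/3}$ nonzero coefficients if the loss is smooth, and at least $cD^{4/5}$ for the hinge loss.*

Finally, consider the other standard implementation of the kernel. It uses the $D$ features $\cos(\omega_h^Tx)$ and $\sin(\omega_h^Tx)$, $h=1,\dots,D/2$.

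**Theorem 5.** *Let $K$ vanish at infinity, $0<\lambda\le1/2$, and $l\ge CD$ for a suitable absolute constant $C$. There is a training set on which, with probability at least $0.9$, every minimizer of (1) with the square loss and sine–cosine features has $\|w\|_0\ge D/3$.*

**Remark 5.** Sine–cosine pairs approximate the Gaussian kernel with smaller variance than random phases (Sutherland and Schneider 2015). For worst-case model size under a 1-norm penalty, the comparison is reversed, by a factor of order $D^{1/3}$ at fixed $\lambda$.

## Conclusion

The phases already present in random Fourier features force every stationary point of sparse kernel learning to be sparse. The sharp exponent is $2/3$ for the standard smooth losses and $4/5$ for the hinge loss. Neither non-convexity nor pruning nor asynchrony weakens the upper bound. These are worst-case results, and particular datasets may give much smaller models. We have proved joint tightness in $D$, $l$ and $\lambda$ only for the square loss.

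## Appendix

### Proof of Theorem 1

Fix $h$. Let $w'$ be the minimum-norm minimizer of $P$ subject to $w'_h=0$, and let $w$ be any unconstrained minimizer. Let $u'$ and $u$ be their vectors of loss derivatives, and put $c_h=\langle u',\phi_h\rangle_l$. We have

$$\beta^{-1}\|u-u'\|_l^2\le\langle u-u',\Phi(w-w')\rangle_l\le w_h\langle u-u',\phi_h\rangle_l.$$

The first inequality holds because the derivative of $L$ is nondecreasing and $\beta$-Lipschitz. The second follows from the optimality conditions at the other coordinates and the monotonicity of $\partial|\cdot|$.

The right side equals $-\lambda|w_h|-w_hc_h$, so $w_h\ne0$ implies $|c_h|\ge\lambda$. The display also gives $\|u-u'\|_l\le\beta|w_h|$, and hence $|c_h|\le\lambda+\beta|w_h|$. By (3), every minimizer therefore satisfies

$$\|w\|_0\le\sum_h\mathbf 1\{|c_h|\ge\lambda\},\qquad\sum_h(|c_h|-\lambda)_+\le\alpha\beta/\lambda.$$

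Condition on everything except $b_h$. Then $u'$ is fixed, so $c_h$ is distributed as $A\cos b_h$ for some $A\ge0$. Let $p_h$ be the conditional probability that $|c_h|\ge\lambda$. If $A\le\lambda$, then $p_h=0$. Otherwise write $\lambda=A\cos\vartheta$ with $0<\vartheta<\pi/2$. Then $p_h=2\vartheta/\pi$, and the conditional mean of $(|c_h|-\lambda)_+$ is

$$\frac{2\lambda}\pi(\tan\vartheta-\vartheta)\ge\frac{2\lambda}{3\pi}\vartheta^3=\frac{\pi^2}{12}\lambda p_h^3.$$

Jensen's inequality gives $(\sum_h\mathbb Ep_h)^3\le D^2\sum_h\mathbb Ep_h^3\le12\alpha\beta D^2/(\pi^2\lambda^2)$. ∎

### Proof of Theorem 2

**Lemma 1.** *For a uniform phase $b$, the probability that $|\cos b|$ lies in a given interval of length $\eta$ is at most $\sqrt\eta$. Consequently, for all $A\ge0$ and $t>0$,*

$$\Pr\big(\big||A\cos b|-\lambda\big|\le t\big)\le2\sqrt{t/\lambda}.$$

*Proof.* We may assume $\eta\le1$. The density of $|\cos b|$ increases on $[0,1]$. The first probability is thus at most $\frac2\pi\arccos(1-\eta)=\frac4\pi\arcsin\sqrt{\eta/2}$, which is at most $\sqrt\eta$ by convexity of $\arcsin$. The second claim is trivial for $t>\lambda/2$. Otherwise the event requires $A\ge\lambda/2$, and it confines $|\cos b|$ to an interval of length $2t/A\le4t/\lambda$. ∎

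Condition on the data and the frequencies. Fix a set $S$ of $s$ features, and put $\tau=\lambda s^2/(60^3D^2)$. Call $w$ *bad* if its support is $S$ and it violates (4). A bad vector satisfies

$$\beta\|w\|_1\le\tau s,\qquad G\le\tau\sqrt s,\qquad\epsilon(w)\le\tau\sqrt s.$$

Put $B=\tau s/\beta$ if $\beta>0$, and $B=0$ otherwise. Fix a measurable map $g:\mathbb R^l\to\mathbb R^l$ with $g(f)_i\in\partial L(f_i,y_i)$.

The next lemma predicts the correlations to accuracy of order $1/k$ from only $O(k)$ features.

**Lemma 2.** *Let $w$ be bad and let $1\le k\le s$ be an integer. There are $a,a'\in\mathbb Z^S$ with $\|a\|_1,\|a'\|_1\le k$, and $H\subseteq S$ with $|H|=k$, such that the vector*

$$u^{(k)}=g\Big(\frac Bk\Phi a\Big)+\frac{2\tau s}k\Phi a'$$

*satisfies*

$$\big||\langle u^{(k)},\phi_h\rangle_l|-\lambda\big|\le3\tau s/k\tag{6}$$

*for all $h\in S\setminus H$. Moreover, $u^{(1/2)}:=g(0)$ satisfies (6) with $k=1/2$ for all $h\in S$.*

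*Proof.* Let $u$ attain the minimum in (2), and put $t=2\tau s/k$.

If $\beta=0$, take $a=0$. Otherwise consider the random vector that equals $B\operatorname{sign}(w_h)\phi_h$ with probability $|w_h|/B$, and zero with the remaining probability. The average of $k$ independent copies has mean $\Phi w$ and mean squared error at most $B^2/k$. So some admissible $a$ has $\|\Phi w-\frac Bk\Phi a\|_l\le B/\sqrt k$. In both cases, Assumption 2 shows that $v=u-g(\frac Bk\Phi a)$ satisfies

$$\|v\|_l\le\tau s/\sqrt k+G\le t\sqrt k.$$

As long as some $h\in S$ has $|\langle v,\phi_h\rangle_l|>t$, subtract $t\operatorname{sign}(\langle v,\phi_h\rangle_l)\phi_h$ from $v$. Each step lowers $\|v\|_l^2$ by more than $t^2$, so there are at most $k$ steps. Let $a'$ record the signed steps. Then $|\langle u-u^{(k)},\phi_h\rangle_l|\le t$ for all $h\in S$.

Let $H$ index the $k$ largest terms in (2). Outside $H$,

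$$|\langle u,\phi_h\rangle_l+\lambda\operatorname{sign}w_h|\le\epsilon(w)/\sqrt k\le\tau s/k.$$

This proves (6). The last claim follows from $\|u-g(0)\|_l\le\beta\|w\|_1+G\le2\tau s$ and $\epsilon(w)\le\tau s$. ∎

**Counting descriptions.** Let $J\ge0$ be the smallest integer with $2^J>s/64$. A *code* consists of one triple $(a,a',H)$, with the size constraints of Lemma 2, for each $k=2^j$ with $0\le j<J$. The set of codes does not depend on the phases.

Each entry of a triple has at most $\binom{2s+k}k\le(8s/k)^k$ possible values. The function $k\log_2(8s/k)$ increases on $(0,s]$. Hence the binary logarithm of the number of codes is at most

$$3\sum_{i\ge0}\frac s{64}2^{-i}(9+i)=\frac{60s}{64}.\tag{7}$$

**Revealing the phases.** Fix a code. For $j<J$, let $S_j$ consist of the indices that occur in $\operatorname{supp}a\cup\operatorname{supp}a'\cup H$ at level $j$ and at no earlier level. Let $S_J$ be the rest of $S$. Then $|S_j|\le3\cdot2^j$ for $j<J$.

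Say that the code *succeeds* if, for each $0\le j\le J$, all $h\in S_j$ satisfy (6) with $k=2^{j-1}$. An index in $S_j$ does not belong to the exceptional set of level $j-1$. So by Lemma 2, if a bad vector exists, some code succeeds.

Reveal the phases in the order $S_0,\dots,S_J$. The vector $u^{(2^{j-1})}$ depends only on the phases in $S_0,\dots,S_{j-1}$. Given these, its correlations with the features in $S_j$ are independent, and each is a fixed amplitude times a cosine with uniform phase. The tolerance in (6) is $6\tau s/2^j\le384\tau\,2^{J-j}$. By Lemma 1, the code succeeds with probability at most

$$\big(2\sqrt{384\tau/\lambda}\big)^s\prod_{j<J}2^{(J-j)|S_j|/2}\le\big(2\sqrt{384\tau/\lambda}\big)^s\,2^{6s/64}.\tag{8}$$

Here we used $\sum_{j<J}2^j(J-j)\le4\cdot s/64$.

There are at most $(eD/s)^s$ sets $S$. By (7) and (8), the probability that some vector with $s$ nonzero coefficients violates (4) is at most

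$$\Big(2e\cdot2^{66/64}\sqrt{384/60^3}\Big)^s<0.47^s<2^{-s}.$$

Summing over $s>s_0$ completes the proof. ∎

### Two Tools for the Lower Bounds

**Lemma 3.** *If $K$ vanishes at infinity, then for fixed $r$ the angles $(T^j\omega^Te_1)_{j=1}^r$ converge in distribution to independent uniform angles as $T\to\infty$.*

*Proof.* The Fourier coefficient of their law at a nonzero $\nu\in\mathbb Z^r$ is $K(\sum_j\nu_jT^je_1)$, which tends to zero. ∎

**Lemma 4** (Liaw et al. 2017). *Let $A$ be a $q\times D$ matrix with independent isotropic rows of sub-Gaussian norm at most $\kappa$. Let $\mathcal T$ be a subset of the unit sphere, and let $\chi$ be standard Gaussian in $\mathbb R^D$. For an absolute constant $C$,*

$$\mathbb E\sup_{x\in\mathcal T}\big|\|Ax\|-\sqrt q\big|\le C\kappa^2\,\mathbb E\sup_{x\in\mathcal T}|\chi^Tx|.$$

### Proof of Theorem 3

We construct a residual whose Fourier transform has almost constant modulus, so that features compete only through their phases. We then add distant points with label zero, which force the weight to spread over many features.

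**Step 1: Parameters.** Let $s=c_1\Gamma$, where the absolute constant $c_1\le10^{-3}$ is chosen in Step 5. Taking $c=10^{-5}c_1$, we may assume $s\ge10^5$. Define

$$\vartheta=3\pi s/D,\qquad B=\lambda s\vartheta^2,\qquad m=\lfloor256B^2\rfloor,\qquad\mu=\max\{m,1\}.$$

Then $\vartheta\le0.01$ and $\lambda B\le9\pi^2c_1^3\le10^{-7}$. It follows that

$$B^2/s=\lambda B\vartheta^2\le10^{-11},\qquad\lambda\sqrt\mu\le1/10,\qquad\mu\le10^{-5}s.\tag{9}$$

Expand $e^{\mathrm im\sin\xi}=\sum_{j\in\mathbb Z}r_je^{\mathrm ij\xi}$. The $r_j$ are the real Bessel coefficients. Parseval's identity gives $\sum r_j^2=1$ and $\sum j^2r_j^2=m^2/2$. Cauchy–Schwarz with weights $1+j^2/\mu^2$ then gives

$$\sum_j|r_j|\le\sqrt{1.5(1+\pi\mu)}\le2.5\sqrt\mu.$$

Shifting the integration contour by $\pm\mathrm i$ gives $|r_j|\le e^{2m-|j|}$.

Let $N=\lfloor l/10\rfloor\ge100s-1$ and $\rho=\sum_{|j|>N}|r_j|$. If $m=0$, then $\rho=0$. If $m\ge1$, then $\rho\le2e^{2m-N}\le e^{-s}$ and $B^2\ge1/256$. In both cases $\rho\le B^2/(10s)$. For all $\xi$ and $b$,

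$$\Big|\sum_{|j|\le N}r_j\cos(j\xi+b)-\cos(b+m\sin\xi)\Big|\le\rho.\tag{10}$$

**Step 2: The dataset.** Let $T$ be large. For $|j|\le N$, place $l_j=1+\lfloor l|r_j|/(10\sqrt\mu)\rfloor$ samples at $jTe_1$. This uses at most $l/5+1+l/4\le l/2$ samples. Place the remaining $q\ge l/2$ *background* samples at $T^2e_1,\dots,T^{q+1}e_1$.

The labels are $y=f^*+\Delta$. Both vectors vanish on the background, and at $jTe_1$ they equal

$$f_j^*=\frac{3B}{2\pi}\int_{\pi/6}^{5\pi/6}\cos(j\xi-m\sin\xi)\,d\xi,\qquad\Delta_j=\frac{\lambda lr_j}{2l_j}.$$

We check that $|y_i|\le1$. First, $|\Delta_j|\le5\lambda\sqrt\mu\le1/2$. If $m=0$, then $|f_j^*|\le B<1/16$. If $m\ge1$, we use van der Corput's lemma: for a smooth real $\psi$ with $|\psi''|\ge\nu$ on an interval, $|\int e^{\mathrm i\psi}|\le8\nu^{-1/2}$ there (Stein 1993, Chapter VIII). With $\nu=m/2\ge64B^2$, it gives $|f_j^*|\le3/(2\pi)<1/2$.

Put $\xi_h=T\omega_h^Te_1$ and $\theta_h=b_h+m\sin\xi_h$. The angles $\theta_h$ are independent, uniform, and independent of the frequencies. By (10),

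$$|2\langle\Delta,\phi_h\rangle_l-\lambda\cos\theta_h|\le\lambda\rho,\qquad2\langle\Delta,f^*\rangle_l\ge\lambda B(1-\rho).\tag{11}$$

Define $P_0=\|\Delta\|_l^2+2\langle\Delta,f^*\rangle_l$ and

$$Q(w)=\|\Phi w-f^*\|_l^2+\lambda\sum_h(|w_h|-w_h\cos\theta_h)\ge0.$$

Expanding the square loss gives $|P(w)-P_0-Q(w)|\le\rho\lambda\|w\|_1$. For $w=w^M$ this error is at most $\rho$, because $P(w^M)\le P(0)\le1$.

**Step 3: The algorithm makes $Q$ small.** Let $B'=B\vartheta/\sin\vartheta\le B(1+\vartheta^2/5)$, and define

$$v_h=\frac{B'D}s\,\mathbf 1\{\xi_h\in[\pi/6,5\pi/6],\ |\theta_h|\le\vartheta\}.$$

As $T\to\infty$, Lemma 3 shows that the event in the indicator has limiting probability $s/D$, and that

$$\mathbb Ev_h\to B',\qquad\mathbb Ev_h^2\to B'^2D/s,\qquad\mathbb E[v_h\phi_h]\to f^*.$$

Thus $\bar P:=\|\mathbb E[v_h\phi_h]-y\|_l^2+\lambda\mathbb Ev_h$ converges to $\|\Delta\|_l^2+\lambda B'$. By (9) and (11), this limit is at most $P_0+0.3B^2/s$.

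In round $t+1$, let $\bar w$ have coefficient $v_h/R$ on each new feature and zero elsewhere. For $\gamma\in[0,1]$, the vector $(1-\gamma)w^t+\gamma\bar w$ is supported on the working set. Since $\bar w$ is independent of $w^t$, convexity gives

$$\mathbb EP(w^{t+1})-\bar P\le(1-\gamma)\big(\mathbb EP(w^t)-\bar P\big)+\gamma^2\mathbb Ev_h^2/R.$$

With $\gamma=2/(t+2)$, induction yields $\mathbb EP(w^t)-\bar P\le4\mathbb Ev_h^2/(R(t+2))$ for $t\ge1$. In particular, $\mathbb EP(w^M)\le\bar P+4\mathbb Ev_h^2/D$. Therefore $\mathbb EQ(w^M)\le5B^2/s$ for all large $T$, uniformly over tie-breaking rules. With probability at least $0.95$, the output $w=w^M$ satisfies

$$Q(w)\le100B^2/s.\tag{12}$$

**Step 4: Consequences of a small support.** Assume (12). By (9), (11) and $\|\Delta\|_l\le5\lambda\sqrt\mu$,

$$\lambda(1+\rho)\|w\|_1\ge2\langle\Delta,\Phi w\rangle_l\ge\lambda B(1-\rho)-100\lambda B\sqrt{\mu/s}.$$

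Hence $\|w\|_1\ge B/2$. Suppose also that $\|w\|_0\le s/40000$. Then $\|w\|\ge100B/\sqrt s$.

Let $\Xi$ be the $q\times D$ matrix of feature values on the background, and let $d_h=(1-|\cos\theta_h|)/\vartheta^2$. By (9) and (12), $\sum_hd_h|w_h|\le100B$ and $\|\Xi w\|^2\le100lB^2/s$. So $x=w/\|w\|$ satisfies

$$\|x\|=1,\qquad\sum_hd_h|x_h|\le\sqrt s,\qquad\|\Xi x\|^2\le l/100.\tag{13}$$

**Step 5: Such a vector is unlikely to exist.** By compactness of the sphere, the set of pairs $(\theta,\Xi)$ for which (13) has a solution is closed. By the portmanteau theorem, it suffices to bound its probability by $0.04$ under the limiting law as $T\to\infty$.

Under this law, $\sqrt2\,\Xi$ has independent, bounded, centered entries of variance one, and is independent of $\theta$. Let $\mathcal T$ be the set defined by the first two conditions in (13), with suprema over an empty set read as zero. For $x\in\mathcal T$,

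$$|\chi^Tx|\le\sqrt s+\Big(\sum_h\chi_h^2\mathbf 1\{|\chi_h|>d_h\}\Big)^{1/2}.$$

Lemma 1 gives $\Pr(d_h\le t)\le\vartheta\sqrt t$. So the last sum has expectation at most $D\vartheta\,\mathbb E|\chi_1|^{5/2}\le6\pi s$, and $\mathbb E\sup_{\mathcal T}|\chi^Tx|\le6\sqrt s$.

A solution of (13) has $\sqrt q-\|\sqrt2\,\Xi x\|\ge\sqrt l/2$. Apply Lemma 4 conditionally on $\theta$, and then Markov's inequality. The probability of a solution is at most $C'\sqrt{s/l}\le C'\sqrt{c_1}$ for an absolute constant $C'$. Choose $c_1$ to make this at most $0.04$.

For large $T$, we conclude that $\|w^M\|_0>s/40000$ with probability at least $0.9$. ∎

### Proof of Theorem 4

Let $p=2$ for the smooth losses and $p=1$ for the hinge loss, and put $s=D^{4/(4+p)}$. Constants may depend on $L$ and $\lambda$. Define

$$\Psi(z)=L(z,1)+\sqrt e\,\lambda z,\qquad\Psi^*=\min_{z\ge0}\Psi(z).$$

For each loss, $\Psi^*\to0$ as $\lambda\to0$. For small $\lambda$, the minimizer $z^*$ is unique and positive. In the smooth cases $\Psi''(z^*)>0$, and for the hinge loss $z^*=1$ is a kink with nonzero slopes on both sides. For the two non-convex losses, these facts hold because the sigmoid loss has positive second derivative on $z>0$, and because the correntropy minimizers tend to $1$, where the second derivative is positive.

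Take $\lambda$ small enough that also $6\Psi^*\le L(0,1)$. Since $L(z,1)\ge L(0,1)$ for $z\le0$, we have $\Psi\ge2\Psi^*$ on $[-2\Psi^*/\lambda,0]$. By compactness,

$$\Psi(z)-\Psi^*\ge c|z-z^*|^p\qquad\text{for }|z|\le2\Psi^*/\lambda.\tag{14}$$

Also, $\Psi(z)-\Psi^*\le C|z-z^*|^p$ for all $z$.

Condition on the phases, and let $Z_w=\sum_hw_h\cos(\chi_h+b_h)$ with $\chi$ standard Gaussian. The values $(\Phi w)_i$ are independent copies of $Z_w$, and $\mathbb EZ_w=e^{-1/2}\sum_hw_h\cos b_h$. All global minimizers lie in the ball $\|w\|_1\le L(0,1)/\lambda$. By the uniform law of large numbers, as $l\to\infty$, $P$ converges in probability, uniformly on bounded sets, to

$$P_\infty(w)=\mathbb EL(Z_w,1)+\lambda\|w\|_1=\mathbb E\Psi(Z_w)+\lambda\sum_h(|w_h|-w_h\cos b_h).$$

With probability tending to one as $D\to\infty$, at least $s/4$ phases satisfy $|b_h|\le s/D$. Give these features equal weights, chosen so that $\mathbb EZ_w=z^*$. This vector has bounded 1-norm, and $Z_w$ has variance $O(1/s)$. Its value under $P_\infty$ is therefore at most

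$$\Psi^*+C(s^{-p/2}+s^2/D^2)=\Psi^*+2Cs^{-p/2}.$$

Take $D$ large and then $l$ large. With probability at least $0.9$, every global minimizer $w$ of $P$ has $P_\infty(w)\le\Psi^*+C's^{-p/2}\le2\Psi^*$. Then $|Z_w|\le\|w\|_1\le2\Psi^*/\lambda$, and (14) gives $\mathbb E|Z_w-z^*|=O(s^{-1/2})$. Thus $\|w\|_1\ge\mathbb EZ_w\ge z^*/2$, and $Y=Z_w-\mathbb EZ_w$ satisfies $\mathbb E|Y|=O(s^{-1/2})$.

The summands of $Y$ are independent, centered and bounded by $2|w_h|$. Moreover,

$$\operatorname{Var}\cos(\chi_h+b_h)=\tfrac12(1-e^{-1})(1-e^{-1}\cos2b_h)\ge1/6.$$

Hence $\mathbb EY^2\ge\|w\|^2/6$ and $\mathbb EY^4=O(\|w\|^4)$. Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ now gives $\|w\|=O(s^{-1/2})$. Finally, $\|w\|_0\ge\|w\|_1^2/\|w\|^2\ge cs$. ∎

### Proof of Theorem 5

Place $\lceil l/2\rceil$ samples with label $1$ at the origin. Place $q=\lfloor l/2\rfloor$ samples with label $0$ at $Te_1,\dots,T^qe_1$, and let $\Xi$ be their feature matrix.

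In the limit of Lemma 3, the rows of $\sqrt2\,\Xi$ are independent and isotropic. Each row consists of independent, bounded, centered pairs, so its sub-Gaussian norm is bounded by an absolute constant. Apply Lemma 4 to the whole sphere, and then the portmanteau theorem. For $l\ge CD$ and large $T$, all singular values of $\sqrt2\,\Xi$ lie in $(0.9\sqrt q,\,1.1\sqrt q)$ with probability at least $0.9$.

Let $w$ be a minimizer. It is nonzero, because the derivative of $F$ at zero along a cosine feature is at most $-1$. Let $a$ be the sum of its cosine coefficients. Let $w'$ put weight $2a/D$ on each cosine and zero on each sine. Both vectors predict $a$ at the origin, and $\|w'\|_1\le\|w\|_1$. Optimality therefore gives $\|\Xi w\|\le\|\Xi w'\|$. Hence

$$0.81\|w\|^2\le2.42\,a^2/D\le2.42\,\|w\|_0\|w\|^2/D,$$

and $\|w\|_0\ge D/3$. ∎
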